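# Trimming the Slates: A Short Proof for Approximating the Distance Between MNLs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two multinomial logit models (MNLs) can be compared by their largest $\ell_1$-disagreement on any subset of the items. Chierichetti et al. (2026b) proved that this distance can be approximated within an additive $\varepsilon$ in expected time $n^{O(1/\varepsilon^2)}$. Their proof combines weight compression, enumeration of heavy items, linear programming, and randomized rounding. We replace all four steps with one induction, based on the classical technique of trimming a list of partial solutions. The resulting algorithm is deterministic and polynomial in both $n$ and $1/\varepsilon$. We also give a short proof of their theorem on estimating almost all pairs non-adaptively, which lowers the number of queries from $O(n\log^6 n/\varepsilon^3)$ to $O(n\log n/\varepsilon^2)$.

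## 1 Introduction

A choice model predicts which option a user will pick from those on display. In a multinomial logit $M$ (Bradley and Terry, 1952; Luce, 1959), each item $i\in[n]$ has a weight $w_i>0$. From a *slate*, that is, a non-empty set $S\subseteq[n]$, the user picks $i\in S$ with probability

$$M_S(i)=\frac{w_i}{w(S)},\qquad\text{where } w(S):=\sum_{j\in S}w_j .$$

**Comparing MNLs on all slates.** Two MNLs may nearly agree on the full catalog and still disagree badly on a smaller slate. For this reason, Chierichetti et al. (2026a) study the distance

$$d_1(M,M'):=\max_{\varnothing\ne S\subseteq[n]}\|M_S-M'_S\|_1 .$$

Chierichetti et al. (2026b) show that computing it exactly is NP-hard. Their main approximation theorem (their Theorem 2.4) finds, for any $\varepsilon\in(0,1/3)$, sets witnessing $d_1$ up to an additive $\varepsilon$, in expected time $n^{O(1/\varepsilon^2)}$.

**The existing proof.** Their argument first replaces both MNLs by nearby ones with bounded weight ratios, and guesses four subset sums of an optimal solution. It then enumerates the heavy items of that solution and writes a linear program for the light ones. Finally, it rounds the program at random and controls the outcome with four variance estimates.

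### 1.1 Contribution 1: A Short Proof for $d_1$

We prove their theorem in a stronger form, with a deterministic algorithm running in time polynomial in $n$ and $1/\varepsilon$ (Section 2). The algorithm is exhaustive search that discards near-duplicates as it goes. This trimming technique is due to Ibarra and Kim (1975); see also Woeginger (2000). Our contribution is to observe that, with a grid anchored at the input weights, trimming alone proves the whole theorem.

### 1.2 Contribution 2: A Short Proof for Most Pairs

Chierichetti et al. (2026b, Theorem 4.3) also prove that $O(n\log^6 n/\varepsilon^3)$ non-adaptive queries suffice to estimate most pairwise winning probabilities. They rely on a theorem of Pittel and Tungol (2001) about random acyclic digraphs. We obtain a better bound from Hoeffding's inequality and a cancellation familiar from the model of Rasch (1960) (Section 3).

The two contributions are independent. Appendix A discusses earlier work, and Appendices B and C contain the complete proofs.

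## 2 An Algorithm for Approximating $d_1$

Let $M$ and $M'$ have weights $w_1,\dots,w_n$ and $v_1,\dots,v_n$. We assume $n\ge2$ throughout, and count each arithmetic operation or comparison as one step. The $\ell_1$-distance between two distributions is twice their largest disagreement on an event, so

$$d_1(M,M')=2\max_{\substack{T\subseteq S\subseteq[n]\\ S\neq\varnothing}}\operatorname{gap}(T,S),\qquad \operatorname{gap}(T,S):=\left|\frac{w(T)}{w(S)}-\frac{v(T)}{v(S)}\right|. \tag{1}$$

The gap depends only on the *four sums* $w(T),w(S),v(T),v(S)$.

We build the pairs $T\subseteq S$ one item at a time. Whenever several pairs have nearly the same four sums, we keep just one of them. This loses little, because adding the same items to two similar pairs leaves them similar. It also leaves few pairs, because a subset sum is within a factor $n$ of its largest term, however spread out the weights are. This gives the following (see Appendix B):

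**Theorem 2.1.** *Given the weights of two MNLs $M,M'$ on $[n]$ and any $\varepsilon\in(0,1)$, a deterministic algorithm finds $T\subseteq S\subseteq[n]$, with $S\ne\varnothing$, such that*

$$2\left|\frac{w(T)}{w(S)}-\frac{v(T)}{v(S)}\right|\ \ge\ d_1(M,M')-\varepsilon .$$

*It runs in time $\tilde O(n^9/\varepsilon^4)$, where $\tilde O$ hides powers of $\log(n/\varepsilon)$.*

Since $1/\varepsilon\le 2^{1/\varepsilon}\le n^{1/\varepsilon}$, this running time is $n^{O(1/\varepsilon^2)}$ for all $n$ and $\varepsilon$. Hence Theorem 2.1 implies Theorem 2.4 of Chierichetti et al. (2026b) in full.

## 3 Estimating Most Pairs Without Adaptivity

Now the weights of $M$ are hidden, and a query to a pair $\{a,b\}$ returns an independent sample from $M_{\{a,b\}}$. All queries must be chosen before any answer is seen.

In each round, we draw one random opponent and let every item play against it once. Suppose that exactly one of $a$ and $b$ wins. The odds that it is $a$ are then $w_a:w_b$, whoever the opponent is. Such rounds are frequent if many items have weight between $w_a$ and $w_b$, which is the case for most pairs. This gives the following (see Appendix C):

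**Theorem 3.1.** *For all $\varepsilon,\delta\in(0,1)$, there is a non-adaptive algorithm that makes $O\!\left(\frac{n\log n}{\varepsilon^2\delta^2}\right)$ pair queries to an MNL $M$ on $[n]$ and has the following guarantee. With probability at least $1-2/n$, its estimates satisfy $|\hat M_{\{a,b\}}(a)-M_{\{a,b\}}(a)|\le\varepsilon$ for at least $(1-\delta)\binom n2$ pairs $\{a,b\}$.*

Taking $\delta$ constant yields Theorem 4.3 of Chierichetti et al. (2026b).

## 4 Conclusions, Limitations, and Future Work

Trimming four subset sums is enough to approximate $d_1$ in fully polynomial time. Comparing all items with a few random opponents is enough to estimate most pairs.

**Limitations.** We chose the shortest argument over the fastest algorithm, and the exponent in Theorem 2.1 is too large for big catalogs. Lowering it is a natural next step. We do not revisit the faster algorithms of Chierichetti et al. (2026b) for the $\ell_\infty$ and pairs-only distances. Theorem 3.1 chooses its own queries, so it does not describe the uniformly sampled pairs used in their experiments.

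## References

D. Andrich. Relationships between the Thurstone and Rasch approaches to item scaling. *Appl. Psychol. Meas.*, 2, 1978.

R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. In *ICALP*, 2026a. arXiv:2601.04423.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Beyond the full slate: Evaluating MNL algorithms on all slates. In *NeurIPS*, 2026b.

T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*. MIT Press, 3rd edition, 2009.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22:463–468, 1975.

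R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

N. Melissinos and A. Pagourtzis. A faster FPTAS for the subset-sums ratio problem. arXiv:1803.09952, 2018.

S. Mittal and A. S. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Oper. Res.*, 61:386–397, 2013.

D. Nanongkai. Simple FPTAS for the subset-sums ratio problem. *Inf. Process. Lett.*, 113, 2013.

B. Pittel and R. Tungol. A phase transition phenomenon in a random directed acyclic graph. *Random Struct. Alg.*, 18:164–184, 2001.

G. Rasch. *Probabilistic Models for Some Intelligence and Attainment Tests*. Danish Institute for Educational Research, 1960.

N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. arXiv:1510.05610, 2015.

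G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.*, 12:57–74, 2000.

Y. Yang and C. Ma. Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989, 2024.

## A Related Work

The closest work is that of Chierichetti et al. (2026b), whose proof also starts from (1) and the four sums. We know of no other written proof of their theorem on $d_1$.

Trimming originates with Ibarra and Kim (1975), and Woeginger (2000) developed it into a general method. The induction in Lemma B.2 is the textbook one for Subset-Sum (Cormen et al., 2009, Section 35.5), run on four sums at once. Letting a largest element fix the scale is also standard. It appears, for example, in approximation schemes for the subset-sums ratio problem (Nanongkai, 2013; Melissinos and Pagourtzis, 2018). Our grid contains all these scales at once, so none has to be guessed.

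Mittal and Schulz (2013) use approximate Pareto frontiers to obtain fully polynomial schemes for sums of a fixed number of ratios. The signed gap equals $w(T)/w(S)+v(S\setminus T)/v(S)-1$, so theirs is the nearest general framework. Our proof does not use it.

For Theorem 3.1, the cancellation of the opponent's weight is the conditioning identity of the Rasch model (Rasch, 1960; Andrich, 1978). Yang and Ma (2024) use it to turn test responses into pairwise comparisons. We apply it with the items themselves as tests. Shah et al. (2015) bound the mean squared error of pairwise estimates in the larger class of stochastically transitive models, using metric entropy and spectral methods. Such bounds also control most pairs, through Markov's inequality.

## B Omitted Proofs from Section 2

Let $r:=1+\frac{\varepsilon}{8n}$, and define the grid

$$G:=\{0\}\cup\bigl\{\,u\,r^k \;:\; u\in\{w_1,\dots,w_n,v_1,\dots,v_n\},\ k\in\mathbb Z_{\ge0},\ r^k\le n\,\bigr\}.$$

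It has at most $1+2n(1+\log_r n)=O(n^2\log n/\varepsilon)$ points. The *signature* of a pair $(T,S)$ is the vector of its four sums, each rounded down to $G$.

---

**Algorithm 1** Trim$(M,M',\varepsilon)$

**Input:** The weights of $M$ and $M'$, and $\varepsilon\in(0,1)$.
**Output:** Sets $T\subseteq S\subseteq[n]$.

1. Let $L_0=\{(\varnothing,\varnothing)\}$.
2. For $i=1,\dots,n$:
   - For each $(T,S)\in L_{i-1}$, form the three candidates $(T,S)$, $(T,S\cup\{i\})$, and $(T\cup\{i\},S\cup\{i\})$.
   - Let $L_i$ contain one candidate for each signature that occurs.
3. Return a pair of largest gap among those $(T,S)\in L_n$ with $S\neq\varnothing$.

---

For $c\ge1$, call $x,y\ge0$ *$c$-close* if $x\le cy$ and $y\le cx$. Call two pairs $c$-close if their four corresponding sums are.

**Lemma B.1.** *Two pairs with the same signature are $r$-close.*

*Proof.* It suffices to show that if a subset sum $x$ rounds down to $g\in G$, then $g\le x\le rg$. This is clear for $x=0$. Otherwise, let $u$ be the largest term of the sum, so that $u\le x\le nu$. Choose the integer $k\ge0$ with $ur^k\le x<ur^{k+1}$. Then $r^k\le n$, so $ur^k\in G$. Hence $ur^k\le g$, and $x<rg$. ∎

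**Lemma B.2.** *For $0\le i\le n$, every pair $T\subseteq S\subseteq[i]$ is $r^i$-close to a pair in $L_i$.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$, by induction, $(T\setminus\{i\},S\setminus\{i\})$ is $r^{i-1}$-close to some $(T',S')\in L_{i-1}$. Add $i$ to $T'$ if $i\in T$, and to $S'$ if $i\in S$. The result is one of the three candidates formed from $(T',S')$. It is $r^{i-1}$-close to $(T,S)$, because adding the same non-negative number to two $c$-close numbers keeps them $c$-close. By Lemma B.1, this candidate is in turn $r$-close to a pair in $L_i$. ∎

*Proof of Theorem 2.1.* Let $(T^*,S^*)$ attain the maximum in (1). By Lemma B.2, it is $r^n$-close to some $(T,S)\in L_n$. In particular $w(S)>0$, so $S\ne\varnothing$. The ratios $w(T)/w(S)$ and $w(T^*)/w(S^*)$ are $r^{2n}$-close and lie in $[0,1]$. They therefore differ by at most

$$1-r^{-2n}\ \le\ 2n\ln r\ \le\ \varepsilon/4 .$$

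The same holds for $v$. Thus

$$2\operatorname{gap}(T,S)\ \ge\ 2\operatorname{gap}(T^*,S^*)-\varepsilon\ =\ d_1(M,M')-\varepsilon,$$

and the returned pair is at least as good.

For the running time, there are at most $|G|^4$ signatures, so each round forms at most $3|G|^4$ candidates. Store each candidate as its four sums, its choice for item $i$, and a pointer to its parent. Compute signatures by binary search in the sorted grid, and remove duplicates by sorting. The total time is $O(n|G|^4\log|G|)=\tilde O(n^9/\varepsilon^4)$. ∎

For rational inputs, every number computed has bit length polynomial in the input length and $1/\varepsilon$. The algorithm is therefore also fully polynomial in the bit model.

## C Omitted Proofs from Section 3

We use the inequality of Hoeffding (1963): if $N$ is binomial with $m$ trials and success probability $x$, then $\Pr[|N/m-x|>\eta]\le2e^{-2m\eta^2}$ for every $\eta>0$.

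---

**Algorithm 2** Common-Opponent$(M,\varepsilon,\delta)$

**Input:** Query access to $M$, and $\varepsilon,\delta\in(0,1)$.
**Output:** An estimate for each pair of items.

1. Repeat independently for $m=\lceil 96\ln n/(\varepsilon\delta)^2\rceil$ rounds:
   - Draw $c\in[n]$ uniformly at random.
   - For each $a\ne c$, query $\{a,c\}$, and say that $a$ *passes* if it wins.
   - Let $c$ itself pass on an independent fair coin toss.
2. For $a\ne b$, let $N_{ab}$ count the rounds in which $a$ passes and $b$ does not.
3. Return $\hat M_{\{a,b\}}(a)=N_{ab}/(N_{ab}+N_{ba})$, reading $0/0$ as $1/2$.

---

*Proof of Theorem 3.1.* The algorithm makes $(n-1)m$ queries, and none depends on earlier answers. For $a\ne b$, the count $N_{ab}$ is binomial with $m$ trials and success probability

$$x_{ab}=\frac1n\sum_{c=1}^n\frac{w_a}{w_a+w_c}\cdot\frac{w_c}{w_b+w_c}. \tag{2}$$

The coin toss makes the terms with $c\in\{a,b\}$ correct. By (2), $x_{ab}/x_{ba}=w_a/w_b$, and so $M_{\{a,b\}}(a)=x_{ab}/(x_{ab}+x_{ba})$.

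Let $\eta=\varepsilon\delta/8$, so that $2e^{-2m\eta^2}\le 2n^{-3}$. By a union bound, with probability at least $1-2/n$ we have $|N_{ab}/m-x_{ab}|\le\eta$ for all $a\ne b$. Assume that this event holds.

For the analysis, label the items so that $w_1\le\dots\le w_n$. At most $\delta\binom n2$ pairs $a<b$ have $b-a\le\delta(n-1)/2$. Fix any other pair $a<b$. There are at least $\delta n/2$ indices $c$ with $a\le c\le b$. For each of them, both factors of the corresponding term of $x_{ba}$ are at least $1/2$. Hence $x_{ba}\ge\delta/8$.

Write $p=M_{\{a,b\}}(a)$ and $\hat p=\hat M_{\{a,b\}}(a)$. We always have $(1-\hat p)N_{ab}=\hat pN_{ba}$, so

$$
\begin{aligned}
(x_{ab}+x_{ba})\,|p-\hat p|
&=\bigl|(1-\hat p)\,x_{ab}-\hat p\,x_{ba}\bigr|\\
&=\left|(1-\hat p)\Bigl(x_{ab}-\frac{N_{ab}}m\Bigr)-\hat p\Bigl(x_{ba}-\frac{N_{ba}}m\Bigr)\right|\ \le\ \eta .
\end{aligned}
$$

Therefore $|p-\hat p|\le8\eta/\delta=\varepsilon$. The estimate for $b$ is $1-\hat p$, so it has the same error. ∎
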